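\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[PDE--ODE reduction of optimal feedbacks]{The sharp cost of PDE--ODE reduction in the optimal control of linear evolution equations with finite memory}
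\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the finite horizon linear-quadratic problem for $w'=Aw+K*w+Bu$ in a Hilbert space, with a scalar kernel $K\in L^2$ and bounded $B$. Let $\rho_N$ be the least excess cost, in the worst case over initial times, states and histories, of a linear feedback that stores the past in $N$ auxiliary ODEs with scalar, possibly time-dependent, coefficients. Assume that the state weight satisfies $Q\cD(A)\subset\cD(A^*)$ and $QB\neq0$. For analytic semigroups we determine $\rho_N$ up to constant factors, for every kernel and every $N$: it is the square of an explicit singular number which involves only the kernel and the horizon. The lower bound holds for all semigroups. For analytic semigroups and real kernels, the excess cost of the standard Riccati feedback of a suitable autonomous PDE--ODE model with $O(N)$ equations is at most a constant times $\rho_N$, the latter being computed on any fixed longer horizon. Sharp rates follow for Sobolev classes and for Abel kernels.
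\end{abstract}

\maketitle

\section{Introduction}
For the controlled Volterra equation
\begin{equation}\label{e:state}
w'(t)=Aw(t)+\int_0^tK(t-s)w(s)\,ds+Bu(t),\qquad t\in(0,T),
\end{equation}
in a Hilbert space $H$, the control that minimizes a quadratic functional has the closed-loop form
\begin{equation}\label{e:AB}
\hat u(t)=-B^*P_0(t)\hat w(t)-\int_0^tB^*P_1(t,s)\hat w(s)\,ds .
\end{equation}
Causal representations of optimal controls for Volterra equations go back to Pritchard and You \cite{PY}. The operators in \eqref{e:AB} were characterized by a system of three coupled Riccati equations by Pandolfi \cite{P} in finite dimension, and by Acquistapace and Bucci \cite{AB1} in Hilbert spaces. Memory of the inputs was treated subsequently in \cite{AB2,AB3}. In all these results the controller must keep an entire history, and one of the Riccati unknowns depends on three time variables.

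Controllability theory uses a more economical device. When $K$ is an exponential polynomial, \eqref{e:state} is equivalent to a memoryless partial differential equation (PDE) coupled with finitely many ordinary differential equations (ODE); see \cite{CRZ,CZZ}. The introduction of \cite{AB1} leaves open whether such a reduction can support a Riccati-based theory of the linear-quadratic (LQ) problem. For an exponential polynomial one simply applies the classical theory to the enlarged system. For any other kernel there are two questions to settle. How much is necessarily lost by a controller that retains only $N$ auxiliary states? Does the Riccati feedback of a PDE--ODE model come close to that limit?

The closest result known to us is due to Abi Jaber, Miller and Pham \cite{AMP}. For finite dimensional stochastic Volterra equations whose kernels are Laplace transforms of measures, they approximate the optimal value by those of conventional LQ problems. Lower bounds are available for the approximation of particular kernels; for instance, \cite{S} obtains root-exponential bounds for long memory in discrete time, with different constants in the upper and lower exponents. Such bounds do not by themselves limit what a controller can do. It need not be built from an approximation of $K$, it may be time-dependent, and it keeps observing a state which is influenced by the history it has discarded.

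In this paper we answer both questions for parabolic dynamics, under the hypothesis \eqref{e:H} below on the weight in the functional.
\begin{itemize}
\item We determine the least possible loss with $N$ auxiliary states, for each individual kernel, up to factors independent of $N$ (Theorem~\ref{t:main}).
\item For real kernels we show that this loss is matched by the standard Riccati feedback of an autonomous PDE--ODE model, at the price of constant factors in the loss and in the number of equations, and of an arbitrarily small change of horizon (Theorem~\ref{t:red}).
\end{itemize}
One consequence is that a loss of order $N^{-3}$ can be achieved uniformly on the unit ball of $L^2(0,T)$. Without analyticity the best uniform rate is $N^{-1}$ (Theorem~\ref{t:rates}).

The use of singular numbers of past-to-future operators comes from Hankel-norm model reduction \cite{AAK,G}, and in particular from its time-varying version \cite{DV,GRSW}. That theory approximates a given input-output map. The work here consists in showing that a closed-loop excess cost is governed by a norm of this type, and in removing the unknown Riccati operators from the answer without any additive error.

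\subsection{The control problem, feedback laws of finite order}
\begin{assumptions}[\bf Standing assumptions]\label{a:0}
$H$ and $U$ are separable complex Hilbert spaces, and
\begin{itemize}
\item $A$ generates a strongly continuous semigroup $e^{tA}$ on $H$;
\item $B\in\cL(U,H)$, and $Q\in\cL(H)$ with $Q=Q^*\ge0$;
\item $K\in L^2(0,T;\mathbb C)$, with $\|K\|_{L^2}\le M$.
\end{itemize}
\end{assumptions}

Where indicated, we also require
\begin{equation}\label{e:H}\tag{H}
Q\,\cD(A)\subset\cD(A^*),\qquad QB\ne0 .
\end{equation}

We use the family of problems of \cite{AB1}. Let $0\le\tau<T$, $X=(x,\xi)\in Y_\tau:=H\times L^2(0,\tau;H)$ and $u\in L^2(\tau,T;U)$. The corresponding state $w$ equals $\xi$ on $(0,\tau)$, and on $[\tau,T]$ it is the mild solution of \eqref{e:state} with $w(\tau)=x$. The cost and the optimal cost are
\[
J_\tau(u,X)=\int_\tau^T\big(\langle Qw,w\rangle+\|u\|^2\big)\,dt,\qquad
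\hat J_\tau(X)=\min_uJ_\tau(u,X).
\]
A \emph{feedback law} is an operator
\begin{equation}\label{e:law}
(\cG w)(t)=G_0(t)w(t)+\int_0^tG_1(t,s)w(s)\,ds,
\end{equation}
where $G_0,G_1$ are strongly measurable $\cL(H,U)$-valued functions with square integrable norms. By successive approximations, the closed loop $u=\cG w$ has a unique solution for each $\tau$ and $X$. The \emph{loss} of $\cG$ is
\[
\ell(\cG)=\sup\big\{J_\tau(\cG w,X)-\hat J_\tau(X):\ 0\le\tau<T,\ \|X\|_{Y_\tau}\le1\big\}.
\]

\begin{definition}
A feedback law has order at most $N$ if it can be written as
\[
u=G_0(t)w+\sum_{j=1}^ND_j(t)z_j,\qquad z'=\mathbf a(t)z+\mathbf b(t)w,\quad z(0)=0,
\]
with $z(t)\in H^N$, $\mathbf a\in L^1(0,T;\mathbb C^{N\times N})$, $\mathbf b\in L^2(0,T;\mathbb C^N)$, and gains $D_j$ of the same class as $G_0$.
\end{definition}

The ODEs run on all of $(0,T)$, so they also process the history $\xi$. After multiplying $z$ by the inverse of a fundamental matrix, and renaming the gains, the condition reads
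\begin{equation}\label{e:order}
G_1(t,s)=\sum_{j=1}^ND_j(t)\beta_j(s),\qquad\beta_j\in L^2(0,T;\mathbb C).
\end{equation}

\begin{problem}[\bf The reduction problem]
Determine
\[
\rho_N=\rho_N(K,T):=\inf\{\ell(\cG):\ \cG\text{ has order at most }N\},
\]
and find laws that come close to this value.
\end{problem}

\begin{remarks}
(i) For a PDE, the auxiliary system consists of $N$ scalar ODEs at each point of the spatial domain. The gains are arbitrary operators. Some restriction on the coefficients of the ODEs is unavoidable, since $H^N$ is isomorphic to $H$ in infinite dimension.

(ii) Hypothesis \eqref{e:H} holds if $Q=I$, $B\ne0$ and $A$ is self-adjoint or skew-adjoint. It holds for the Dirichlet Laplacian with control in an open set $\omega$, if $Q$ is multiplication by a nonnegative function, smooth up to the boundary and not identically zero on $\omega$. In finite dimension it reduces to $QB\neq0$.
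\end{remarks}

\subsection{Main results}
For a kernel $f(t,s)$ on $0\le s\le t\le T$, let $f^\tau$ be the past-to-future operator
\[
(f^\tau\eta)(t)=\int_0^\tau f(t,s)\eta(s)\,ds,\qquad f^\tau\colon L^2(0,\tau)\to L^2(\tau,T).
\]
With $s_1\ge s_2\ge\dots$ denoting singular numbers, we set
\begin{equation}\label{e:dN}
g(t,s)=\int_t^T(T-r)K(r-s)\,dr,\qquad
d_N=d_N(K,T)=\sup_{0<\tau<T}s_{N+1}(g^\tau).
\end{equation}
These numbers do not involve $A$, $B$ or $Q$. An \emph{exponential polynomial of order at most $N$} is a solution of a nontrivial homogeneous linear ODE with constant coefficients and order at most $N$.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:0} and \eqref{e:H}, there are constants $c,C>0$, depending only on $A,B,Q,T,M$, such that the following statements hold for every $N\ge0$.
\begin{enumerate}
\item[\bf S1.] $\rho_N\ge c\,d_N^2$.
\item[\bf S2.] $\rho_N=0$ if and only if $K$ is an exponential polynomial of order at most $N$. In that case the optimal feedback itself has order at most $N$.
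\item[\bf S3.] If $e^{tA}$ is analytic, then
\[
c\,d_N^2\le\rho_N\le C\,d_N^2 .
\]
\end{enumerate}
\end{theorem}

A \emph{reduced model of order $n$} is an autonomous system
\begin{equation}\label{e:model}
(1+m)w'=Aw+m_0w+\mathbf c^\top z+Bu,\qquad z'=\mathbf az+\mathbf bw,
\end{equation}
with $m>-1$, $m_0\in\mathbb R$, $\mathbf a\in\mathbb R^{n\times n}$ and $\mathbf b,\mathbf c\in\mathbb R^n$. Write it as $\mathbf y'=\mathbf A\mathbf y+\mathbf Bu$ in $H^{1+n}$, and let $\mathbf Q=\operatorname{diag}(Q,0)$. The standard Riccati equation
\[
\mathbf P'+\mathbf A^*\mathbf P+\mathbf P\mathbf A-\mathbf P\mathbf B\mathbf B^*\mathbf P+\mathbf Q=0,\qquad\mathbf P(T)=0,
\]
has a unique mild solution, and $u=-\mathbf B^*\mathbf P(t)(w,z)$ is optimal for \eqref{e:model}; see \cite[Part~IV]{BDDM}. With $z(0)=0$, this formula defines a law of order at most $n$, which we call the \emph{Riccati feedback of the model}. Its loss is always measured on the true equation \eqref{e:state}.

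\begin{theorem}[Optimality of the reduction method]\label{t:red}
Under Assumptions~\ref{a:0}, let $e^{tA}$ be analytic, let $T'>T$, and let $K$ be real with $\|K\|_{L^2(0,T')}\le M$. For every $N\ge1$ there is a reduced model of order at most $n_0N$ whose Riccati feedback $\tilde\cG$ on $[0,T]$ satisfies
\[
\ell(\tilde\cG)\le C\,d_N(K,T')^2 .
\]
If \eqref{e:H} holds, then $\ell(\tilde\cG)\le C\rho_N(K,T')$. Here $n_0$ is an absolute constant, and $C$ depends only on $A,B,Q,T,T',M$.
\end{theorem}

\begin{theorem}[Sharp rates]\label{t:rates}
Let Assumptions~\ref{a:0} hold, with real kernels, and let $N\ge1$.
\begin{enumerate}
\item[(a)] For every semigroup there is a reduced model of order at most $N$ whose Riccati feedback has loss at most $C/N$. For $A=\partial_x$ on $L^2(\mathbb R/2\pi\mathbb Z)$, $B=Q=I$ and $T=4\pi$, one has $\sup_{\|K\|_{L^2}\le1}\rho_N\ge c/N$.
\item[(b)] Let $e^{tA}$ be analytic and let \eqref{e:H} hold. For each integer $p\ge0$,
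\[
c_pN^{-2p-3}\le\sup_{\|K\|_{H^p(0,T)}\le1}\rho_N\le C_pN^{-2p-3}.
\]
The upper bound is achieved by Riccati feedbacks of reduced models.
\item[(c)] Under the hypotheses of {\rm(b)}, if $K(t)=t^{-\alpha}$ with $0<\alpha<1/2$, then
\[
\lim_{N\to\infty}\frac{\log\rho_N}{\sqrt N}=-2\pi\sqrt{2(2-\alpha)} .
\]
\end{enumerate}
\end{theorem}

The example in (a) satisfies \eqref{e:H}, while the proof of (b) shows that $d_N^2\le CN^{-3}$ for every kernel. Thus analyticity cannot be dropped from S3. We do not know whether one may take $T'=T$ in Theorem~\ref{t:red}.

\subsection{Notation}
The constants $c,C>0$ depend only on the quantities listed in the theorem being proved, and never on $N$ or $\tau$. Unlabelled norms of functions of time are $L^2$ norms. Functions on a subinterval are extended by zero, $\chi_\tau$ is the indicator of $[\tau,T]$, and $*$ is convolution over $(0,t)$. If $f$ is a function of one variable, $f^\tau$ refers to the kernel $f(t-s)$, and $\Gamma_f$ is the Hankel operator with kernel $f(p+q)$. We put
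\[
(\cJ f)(t)=\int_t^T(T-r)f(r)\,dr,\qquad\text{so that}\quad g^\tau=\cJ K^\tau .
\]

\subsection{An overview of the paper}
Section~\ref{s:prelim} compares the loss of a law with its distance from the optimal one. In Section~\ref{s:lower} we factor the scalar kernel $g$ out of the optimal feedback and prove S1 and S2. Section~\ref{s:upper} constructs the laws required by S3. Theorems~\ref{t:red} and~\ref{t:rates} are proved in Sections~\ref{s:red} and~\ref{s:rates}. Appendix~\ref{s:app} contains auxiliary facts on matrices and Hankel operators; we prove them for completeness and make no claim of novelty for them.

\section{Preliminaries. The loss of a feedback law}\label{s:prelim}
We first recall the optimal feedback of \cite{AB1}, in a form suited to our estimates. Let $F(t)x$ be the state for $\tau=0$ and $u=0$. With $S(t)=e^{tA}$, iteration gives $F=S+S*K*S+\cdots$. Hence $F$ and $F^*$ are strongly continuous and bounded by $C$, $F$ commutes with $A$, and
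\begin{equation}\label{e:F}
F'(t)y=AF(t)y+(K*F)(t)y,\qquad y\in\cD(A).
\end{equation}
Define $F_r,S_r\colon H\to L^2(0,T;H)$ by $F_rx=\chi_rF(\cdot-r)x$ and $S_rx=\chi_rS(\cdot-r)x$. Every state satisfies $\chi_\tau w=h_\tau+L_\tau u$, where
\[
h_\tau=F_\tau w(\tau)+\int_\tau^TF_r(K^\tau w)(r)\,dr,\qquad
L_\tau u=\int_\tau^TF_rBu(r)\,dr .
\]
Thus $h_\tau$ is the uncontrolled continuation of $w$ after time $\tau$. Set
\begin{equation}\label{e:Theta}
\Theta_\tau=Q^{1/2}\big(I+Q^{1/2}L_\tau L_\tau^*Q^{1/2}\big)^{-1}Q^{1/2},\qquad
\Pi(t,r)=F_t^*\Theta_tF_r .
\end{equation}
Both are strongly continuous, and $cQ\le\Theta_\tau\le Q$.

The optimality condition $\hat u=-L_\tau^*Q\hat w$ gives $\chi_\tau Q\hat w=\Theta_\tau h_\tau$. Therefore $\hat u$ is continuous and $\hat u(\tau)=-B^*F_\tau^*\Theta_\tau h_\tau$. Restrictions of optimal pairs are optimal \cite[Section~3]{AB1}, so $\hat u=\hat\cG\hat w$ with
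\begin{equation}\label{e:opt}
(\hat\cG w)(t)=-B^*F_t^*\Theta_th_t .
\end{equation}
This is a feedback law with the bounded coefficients
\begin{equation}\label{e:G}
\hat G_0(t)=-B^*\Pi(t,t),\qquad\hat G_1(t,s)=-B^*\int_t^T\Pi(t,r)K(r-s)\,dr .
\end{equation}
We write $(\Psi_rx,Z_rx)$ for the optimal control and state with initial time $r$ and datum $(x,0)$. Both are bounded pointwise by $C\|x\|$.

\begin{lemma}\label{l:square}
For every $\tau,X,u$, with corresponding state $w$,
\[
J_\tau(u,X)-\hat J_\tau(X)=\|u-\hat\cG w\|_{L^2(\tau,T)}^2 .
\]
\end{lemma}

\begin{proof}
Put $v=u-\hat u$ and $\Lambda=I+L_\tau^*QL_\tau$. The two sides are $\langle\Lambda v,v\rangle$ and $\|(I-\hat\cG L_\tau)v\|^2$. Let
\[
\cV\zeta=\zeta+\int_\tau^T\Psi_rB\zeta(r)\,dr .
\]
This operator is invertible, since $\cV-I$ is a Volterra operator with bounded kernel. We have $L_\tau\cV\zeta=\int_\tau^TZ_rB\zeta(r)\,dr$ and $\hat\cG Z_r=\Psi_r$, whence $(I-\hat\cG L_\tau)\cV=I$. It remains to show that $\cV^*\Lambda\cV=I$. Now
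\[
\Lambda\cV\zeta=\zeta+\int_\tau^T(\Psi_r+L_\tau^*QZ_r)B\zeta(r)\,dr,
\]
and $(\Psi_r+L_\tau^*QZ_r)x$ vanishes on $(r,T)$ by optimality. So $\Lambda\cV-I$, like $\cV^*-I$, has the form $\zeta\mapsto\int_t^Tn(t,r)\zeta(r)\,dr$ with $n$ bounded. The same is then true of $\cV^*\Lambda\cV-I$. This operator is quasinilpotent and self-adjoint, hence zero.
\end{proof}

For an operator $\cE$ of the form \eqref{e:law}, with coefficients $E_0,E_1$ and values in $U$ or $H$, define
\[
\nu_0(\cE)=\sup_\tau\|\cE S_\tau\|,\qquad\nu_1(\cE)=\sup_\tau\|E_1^\tau\|,\qquad\nu=\nu_0+\nu_1 .
\]
Every state satisfies $w=\xi+S_\tau x+\int_\tau^TS_r(K*w+Bu)(r)\,dr$. By Minkowski's inequality,
\begin{equation}\label{e:Ew}
\|\cE w\|_{L^2(\tau,T)}\le C\nu(\cE)\big(\|X\|+\|u\|\big).
\end{equation}

\begin{proposition}\label{p:loss}
There is $c_0>0$ such that for every feedback law $\cG$, with $\cE=\cG-\hat\cG$:
\begin{enumerate}
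\item[(i)] if $\nu(\cE)\le c_0$, then $\ell(\cG)\le C\nu(\cE)^2$;
\item[(ii)] if $\ell(\cG)\le c_0$, then $\nu_1(\cE)^2\le C\ell(\cG)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W_\tau X$ be the closed-loop state. By Lemma~\ref{l:square}, its excess cost is $\delta^2$, where $\delta=\|\cE W_\tau X\|_{L^2(\tau,T)}$.

(i) We have $\|u\|^2\le\hat J_\tau(X)+\delta^2$, so \eqref{e:Ew} gives $\delta\le C\nu(\cE)(\|X\|+\delta)$. For small $c_0$ the last term can be absorbed.

(ii) Given $\xi$, put $f=K^\tau\xi+BG_1^\tau\xi$. The function $W_\tau(0,\xi)-\xi$ solves the closed-loop equation with zero data and source $f$. By superposition,
\[
W_\tau(0,\xi)=\xi+\int_\tau^TW_r(f(r),0)\,dr .
\]
Apply $\cE$ and take norms on $(\tau,T)$. Since $G_1=\hat G_1+E_1$,
\[
\|E_1^\tau\xi\|\le\sqrt{\ell(\cG)}\,\big(\|\xi\|+\sqrt T\|f\|\big)
\le C\sqrt{\ell(\cG)}\,\big(\|\xi\|+\|E_1^\tau\xi\|\big).
\]
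Again the last term can be absorbed.
\end{proof}

Part (ii) needs no bound on the gains of $\cG$. The smallness conditions are harmless. Since $d_N\le C$, only laws with $\ell(\cG)\le c_0$ matter for our lower bounds. The Riccati feedback of the model $w'=Aw+Bu$ has order zero and loss at most $C$, so our upper bounds need proof only when their right-hand sides are small.

For analytic semigroups we shall use $\|Ae^{tA}\|\le C/t$ and maximal regularity \cite{dS}: the mild solution of $v'=Av+f$, $v(0)=0$, satisfies $\|v'\|+\|Av\|\le C\|f\|$.

\section{Factorization of the optimal feedback. Statements S1.\ and S2.\ of Theorem~\ref{t:main}}\label{s:lower}

\subsection{Regularity of the gain}
Fix $t<T$ and $x\in H$, and put
\[
q(r)=q_{t,x}(r)=\frac{\Pi(t,r)^*x}{T-r},\qquad
\lambda(t,r)=\frac1{T-r}\log\frac{T-t}{r-t}.
\]
The function $q$ is continuous on $[t,T)$ and bounded by $C\|x\|$; see \eqref{e:q} below.

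\begin{lemma}\label{l:q}
Assume \eqref{e:H}.
\begin{enumerate}
\item[(i)] For $y\in\cD(A)$, one has $|\partial_r\langle y,q(r)\rangle|\le C\|y\|_{\cD(A)}\|x\|$.
\item[(ii)] If $e^{tA}$ is analytic, then $q$ is absolutely continuous and
\[
\|q'(r)\|\le C\lambda(t,r)\|x\|+\mu(r),\qquad\text{with}\quad\|\mu\|_{L^2(t,T)}\le C\|x\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $z=Z_tx$ is the mild solution of $z'=Az+\varphi$, $z(t)=x$, where $\varphi=K*z+B\Psi_tx$ is continuous and bounded by $C\|x\|$. Let $\Phi(p,\sigma)=\langle QF(p)y,z(\sigma)\rangle$. Since $\Theta_tF_tx=Qz$,
\begin{equation}\label{e:q}
\langle y,q(r)\rangle=\int_0^1\Phi\big(\theta(T-r),\,r+\theta(T-r)\big)\,d\theta .
\end{equation}
By the closed graph theorem, $A^*Q\in\cL(\cD(A),H)$. For $y\in\cD(A)$ the function $\Phi$ is therefore $C^1$, with
\[
\partial_p\Phi=\langle F'(p)y,Qz(\sigma)\rangle,\qquad
\partial_\sigma\Phi=\langle A^*QF(p)y,z(\sigma)\rangle+\langle QF(p)y,\varphi(\sigma)\rangle .
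\]
This proves (i).

In the analytic case, maximal regularity gives $z(\sigma)\in\cD(A)$ for a.e.\ $\sigma$, and
\[
\|Az(\sigma)\|+\|x\|\le\frac{C\|x\|}{\sigma-t}+\mu_0(\sigma),\qquad\|\mu_0\|_{L^2}\le C\|x\| .
\]
Using \eqref{e:F}, we move the unbounded operators onto $z$. Both derivatives of $\Phi$ are then bounded by $C\|y\|(\|Az(\sigma)\|+\|x\|)$. Hence
\[
|\partial_r\langle y,q(r)\rangle|\le C\|y\|\Big(\lambda(t,r)\|x\|+\frac1{T-r}\int_r^T\mu_0\,d\sigma\Big).
\]
Statement (ii) follows from the density of $\cD(A)$ and Hardy's inequality.
\end{proof}

\begin{lemma}\label{l:below}
Assume \eqref{e:H}. There is a unit vector $y\in H$ such that
\[
\|g^\tau\eta\|\le C\|\hat G_1^\tau(\eta y)\|\qquad\text{for all }\tau\text{ and }\eta\in L^2(0,\tau;\mathbb C).
\]
\end{lemma}

\begin{proof}
Choose $v\in U$ such that $x=Bv$ satisfies $\|x\|=1$ and $Qx\ne0$. As $p\to0$, $F(p)x\to x$ uniformly for $\|K\|\le M$. Thus
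\[
\langle x,q_{t,x}(t)\rangle\ge\frac c{T-t}\int_0^{T-t}\|Q^{1/2}F(p)x\|^2\,dp\ge c\qquad(0\le t<T).
\]
Fix a unit vector $y\in\cD(A)$ so close to $x$ that $\kappa(t,r)=\langle y,q_{t,x}(r)\rangle$ satisfies $|\kappa(t,t)|\ge c$. Let $\phi=g^\tau\eta$, so that $\phi'=-(T-r)K^\tau\eta$ and $\phi(T)=0$. By \eqref{e:G} and an integration by parts,
\[
-\big\langle\hat G_1^\tau(\eta y)(t),v\big\rangle=\kappa(t,t)\phi(t)+\int_t^T\partial_r\kappa(t,r)\phi(r)\,dr .
\]
Lemma~\ref{l:q}(i) gives $|\phi(t)|\le C\|\hat G_1^\tau(\eta y)(t)\|+C\int_t^T|\phi|$. Gronwall's lemma completes the proof.
\end{proof}

\subsection{Proof of statement S1.}
Let $\cG$ satisfy \eqref{e:order} and $\ell(\cG)\le c_0$. The space
\[
V_\tau=\Big\{\eta\in L^2(0,\tau):\ \int_0^\tau\beta_j\eta\,ds=0,\ j=1,\dots,N\Big\}
\]
has codimension at most $N$, and $G_1^\tau(\eta y)=0$ for $\eta\in V_\tau$. By Proposition~\ref{p:loss}(ii),
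\begin{equation}\label{e:blind}
\|\hat G_1^\tau(\eta y)\|\le C\sqrt{\ell(\cG)}\,\|\eta\|\,\|y\|\qquad(\eta\in V_\tau,\ y\in H).
\end{equation}
Lemma~\ref{l:below} and the min-max principle give $s_{N+1}(g^\tau)\le C\sqrt{\ell(\cG)}$ for every $\tau$. \qed

\subsection{Proof of statement S2.}
If $\rho_N=0$, then $g^{T/2}=\cJ K^{T/2}$ has rank at most $N$ by S1. The operator $\cJ$ is injective, and $K^{T/2}$ becomes $\Gamma_K$ on $L^2(0,T/2)$ after a reflection and a translation. By Lemma~\ref{l:kron}, $K$ is an exponential polynomial of order at most $N$.

Conversely, such a kernel can be written as $K(r-s)=\mathbf c^\top e^{r\mathbf a}e^{-s\mathbf a}\mathbf b$ with an $N\times N$ matrix $\mathbf a$. Then $\hat G_1$ in \eqref{e:G} has the form \eqref{e:order}. \qed

\section{Feedback laws of prescribed order. Statement S3.\ of Theorem~\ref{t:main}}\label{s:upper}
In this section $e^{tA}$ is analytic. Singular numbers control only $\nu_1$, whereas Proposition~\ref{p:loss}(i) also involves $\nu_0$. The next lemma shows that $\nu_0$ can be controlled by adjusting the instantaneous gain, which requires no auxiliary state.

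\begin{lemma}\label{l:nu0}
Let $\cE$ have the form \eqref{e:law}, and put $E_I(t)=\int_IE_1(t,s)\,ds$. Suppose that, with operator norms under the integrals,
\[
\int_r^T\|E_I(t)\|^2dt\le\gamma^2|I|,\qquad
\int_0^T\|E_0(t)+E_{(0,t)}(t)\|^2dt\le\gamma^2,
\]
for every $r$ and every interval $I\subset(0,r)$. Then $\nu_0(\cE)\le C\gamma$.
\end{lemma}

\begin{proof}
For $\tau<s<t$ we have $e^{(s-\tau)A}=e^{(t-\tau)A}-\int_s^tAe^{(r-\tau)A}dr$. Hence
\[
(\cE S_\tau x)(t)=\big[E_0(t)+E_{(0,t)}(t)-E_{(0,\tau)}(t)\big]e^{(t-\tau)A}x-\int_\tau^tE_{(\tau,r)}(t)Ae^{(r-\tau)A}x\,dr .
\]
Fubini's theorem applies because $\log(s-\tau)$ is square integrable. The first term has $L^2$ norm at most $C\gamma\|x\|$. By Minkowski's inequality, the second has norm at most $C\gamma\|x\|\int_\tau^T(r-\tau)^{-1/2}dr$.
\end{proof}

\begin{proof}[Proof of statement S3]
{\bf i) The factorization.} For $\phi\in L^2(0,T;H)$ define $(\cT\phi)(t)\in H$ by
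\[
\langle(\cT\phi)(t),x\rangle=\langle\phi(t),q_{t,x}(t)\rangle+\int_t^T\langle\phi(r),q_{t,x}'(r)\rangle\,dr .
\]
By Lemma~\ref{l:q}(ii),
\begin{equation}\label{e:Tpt}
\|(\cT\phi)(t)\|\le C\Big(\|\phi(t)\|+\int_t^T\lambda(t,r)\|\phi(r)\|\,dr+\|\phi\|_{L^2(t,T)}\Big).
\end{equation}
The kernel $\lambda$ is homogeneous of degree $-1$ in $(T-t,T-r)$, and
\[
\int_0^1a^{-3/2}\log\frac1{1-a}\,da<\infty .
\]
It therefore defines a bounded operator on $L^2$ \cite[Theorem~319]{HLP}. Integration by parts gives $(\cT\cJ f)(t)=\int_t^T\Pi(t,r)f(r)\,dr$; since $\cJ$ has dense range, this also shows that $\cT\phi$ is measurable. We obtain
\begin{equation}\label{e:T}
\|\cT\phi\|_{L^2(\tau,T)}\le C\|\phi\|_{L^2(\tau,T)}\qquad\text{for all }\tau .
\end{equation}
For scalar $\phi$, let $(\cT\phi)(t)\in\cL(H)$ be the map $y\mapsto\cT(\phi y)(t)$. As \eqref{e:Tpt} is a pointwise bound, \eqref{e:T} holds in this case with operator norms on the left. Formula \eqref{e:G} becomes
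\[
\hat G_1(\cdot,s)=-B^*\cT g(\cdot,s)\qquad\text{on }(s,T).
\]

{\bf ii) The feedback law.} Let $\gamma>d_N$. Since $g$ is continuous, Lemma~\ref{l:compl} provides step functions $\alpha_j,\beta_j$ such that
\[
g_1(t,s)=g(t,s)-\sum_{j=1}^N\alpha_j(t)\beta_j(s)
\]
satisfies $\sup_\tau\|g_1^\tau\|\le\gamma$. The same bound holds on $H$-valued functions. Define
\[
E_1(\cdot,s)=B^*\cT g_1(\cdot,s),\qquad E_0(t)=-\int_0^tE_1(t,s)\,ds,\qquad\cG=\hat\cG+\cE .
\]
Then $G_1(t,s)=-\sum_jB^*(\cT\alpha_j)(t)\beta_j(s)$, so $\cG$ has order at most $N$.

{\bf iii) Its loss.} By Fubini's theorem $E_1^\tau\xi=B^*\cT(g_1^\tau\xi)$, so \eqref{e:T} gives $\nu_1(\cE)\le C\gamma$. Likewise $E_I=B^*\cT(g_1^r\mathbf 1_I)$ on $(r,T)$ for $I\subset(0,r)$. Lemma~\ref{l:nu0} therefore gives $\nu_0(\cE)\le C\gamma$. We may assume that $d_N$ is small. Then Proposition~\ref{p:loss}(i) yields $\rho_N\le C\gamma^2$ for $\gamma$ close to $d_N$, and we let $\gamma\downarrow d_N$.
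\end{proof}

\section{Proof of Theorem~\ref{t:red}}\label{s:red}
Put $\eps=d_N(K,T')$. If $\eps=0$, then $K$ is a real exponential polynomial of order at most $N$, as in the proof of S2, and there is an exact model. We may therefore assume that $\eps$ is positive and small.

The kernel of our model need not be close to $K$ in $L^2$, or even bounded there. We work instead with the primitive $k=1*K$.

\begin{lemma}\label{l:Delta}
There are a real exponential polynomial $\tilde k$ of order at most $n_0N$ and a number $m\in\mathbb R$ such that $\Delta w=(\tilde k-k)*w-mw$ satisfies
\[
\nu(\Delta)\le C\eps,\qquad|m|+\|\Delta\|_{\cL(L^2(0,T;H))}\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
(i) Let $\tau=(T+T')/4$, so that $T<2\tau<T'$. Let $\phi=g^\tau\eta$, with $g$ formed on the horizon $T'$. Since $\phi'=-(T'-t)(k^\tau\eta)'$,
\[
(k^\tau\eta)(t)=\text{const}-\frac{\phi(t)}{T'-t}+\int_\tau^t\frac{\phi(r)}{(T'-r)^2}\,dr,\qquad\tau<t<2\tau .
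\]
The constant is a linear functional of $\eta$. Hence $s_{N+2}(\Gamma_k)\le C\eps$ on $L^2(0,\tau)$. Lemma~\ref{l:hankel} gives an exponential polynomial $k_0$ with $\|\Gamma_{k_0-k}\|\le C\eps$. Replacing $k_0$ by its real part at most doubles its order, which is then at most $n_0N$.

(ii) The function
\[
\tilde k(t)=\eps^{-2}\int_0^\eps\!\!\int_0^\eps k_0(t+p+q)\,dp\,dq
\]
solves the same ODE as $k_0$. Write $\delta=\tilde k-k=\delta_1+\delta_2$, where $\delta_1$ is the same average of $k_0-k$. Then $\|\delta_2\|_{L^1(0,T)}\le2\eps\|K\|_{L^1(0,T')}$.

Consider any square with sides parallel to the axes on which $0\le p+q\le2\tau$. A translation preserving $p+q$ moves it into $[0,\tau]^2$, so the kernel $(k_0-k)(p+q)$ has operator norm at most $C\eps$ on that square. Testing with constants on squares of side $\eps$ gives $|\delta_1|\le C$ on $(0,T)$. Next, cover the triangle $\{p,q\ge0,\ p+q\le T\}$ by a grid of squares of side $(2\tau-T)/4$, and take $\eps$ smaller than this side. The translates of these squares that occur in the average still satisfy $p+q\le2\tau$. Consequently
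\begin{equation}\label{e:delta}
\sup_{0<\sigma<T}\big(\|\delta_1^\sigma\|+\|\delta^\sigma\|\big)\le C\eps .
\end{equation}

Divide $(0,T)$ into $j$ equal intervals. Convolution with $\delta_1$ is the sum of a block diagonal operator of norm at most $C/j$ and of $j-1$ compressions of operators $\delta_1^\sigma$. Choosing $j=\lceil\eps^{-1/2}\rceil$, we find that convolution with $\delta$ has norm at most $C\sqrt\eps$.

(iii) Let $m$ be the mean over $(0,T)$ of $\Omega=\delta*1$. Then $|m|\le C\sqrt\eps$. Since $(\delta^\sigma1)(t)=\Omega(t)-\Omega(t-\sigma)$, estimate \eqref{e:delta} gives
\[
\|\Omega-m\|^2=\frac1T\int_0^T\!\!\int_\sigma^T|\Omega(t)-\Omega(t-\sigma)|^2\,dt\,d\sigma\le C\eps^2 .
\]
This bound, \eqref{e:delta} and Lemma~\ref{l:nu0} show that $\nu(\Delta)\le C\eps$.
\end{proof}

\paragraph{\bf 1.~(The model)}
In \eqref{e:model} take this $m$, take $m_0=\tilde k(0)$, and choose a real realization $\tilde k'(t)=\mathbf c^\top e^{t\mathbf a}\mathbf b$ of order at most $n_0N$. Put $\cN w=w-k*w$ and $\tilde\cN=\cN-\Delta$. An uncontrolled mild solution of \eqref{e:state}, starting at time $t$, satisfies
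\begin{equation}\label{e:int}
(\cN w)(\sigma)-A\int_t^\sigma w\,dr=(\cN w)(t),\qquad t\le\sigma\le T .
\end{equation}
Uncontrolled solutions of the model, with $z(t)$ generated by the history, satisfy the same identity with $\tilde\cN$ in place of $\cN$.

Let $\tilde F_tx$ be the uncontrolled model state with zero history and value $x/(1+m)$ at time $t$. The input-to-state map of the model is $\tilde L_tu=\int_t^T\tilde F_rBu(r)\,dr$. Define $\tilde\Theta_t$ as in \eqref{e:Theta}, and let $\tilde h_t$ be the uncontrolled continuation of $w$ according to the model. The Riccati feedback at time $t$ is the initial value of the optimal control of the model on $[t,T]$. The derivation of \eqref{e:opt} thus gives
\begin{equation}\label{e:tildeG}
(\tilde\cG w)(t)=-B^*\tilde F_t^*\tilde\Theta_t\tilde h_t .
\end{equation}

\paragraph{\bf 2.~(Stability)}
Suppose that $y,\psi\in L^2(0,T;H)$ satisfy $\tilde\cN y-A(1*y)=\psi$. Then $v=1*y$ solves
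\[
v'=Av+K*v+\Delta y+\psi,\qquad v(0)=0 .
\]
Gronwall's lemma and maximal regularity give $\|y\|\le C\|\Delta y+\psi\|$. Since $\|\Delta\|\le C\sqrt\eps$ is small, $\|y\|\le C\|\psi\|$.

We apply this twice, each time subtracting the two versions of \eqref{e:int}. For $y=\tilde F_tx-F_tx$ we have $\psi=\Delta F_tx$. By \eqref{e:Ew} and \eqref{e:Theta},
\begin{equation}\label{e:close1}
\|\tilde F_t-F_t\|+\|\tilde L_t-L_t\|+\|\tilde\Theta_t-\Theta_t\|\le C\eps .
\end{equation}
For $y=\tilde h_t-h_t$ we have $\psi=\chi_t[\Delta w^0-(\Delta w)(t)]$, where $w^0$ equals $w$ before time $t$ and $h_t$ afterwards. By \eqref{e:Ew} again,
\begin{equation}\label{e:close2}
\|\tilde h_t-h_t\|\le C\eps\big(\|w(t)\|+\|w\|_{L^2(0,t)}\big)+C\|(\Delta w)(t)\| .
\end{equation}

\paragraph{\bf 3.~(The loss)}
Let $\cE=\tilde\cG-\hat\cG$. By \eqref{e:opt}, \eqref{e:tildeG} and \eqref{e:close1}, the norm $\|(\cE w)(t)\|$ obeys the same bound as in \eqref{e:close2}. Take first $w$ supported in $(0,\tau)$ and then $w=S_\tau x$, and integrate over $(\tau,T)$. This gives
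\[
\nu(\cE)\le C\eps+C\nu(\Delta)\le C\eps .
\]
By Proposition~\ref{p:loss}(i), $\ell(\tilde\cG)\le C\eps^2$. The last assertion of the theorem follows from S1 on the horizon $T'$. \qed

\section{Proof of Theorem~\ref{t:rates}}\label{s:rates}

\subsection{General semigroups. Proof of (a)}
We use matching pursuit \cite{MZ}. Let $R_0=K$ and $R_{j+1}=R_j-\langle R_j,e_j\rangle e_j$, where $e_j=T^{-1/2}e^{i\omega_jt}$ maximizes $|\langle R_j,e_j\rangle|$ over $\omega_j\in\mathbb R$. Then $\|R_j\|\le M$ and $\sum_j|\langle R_j,e_j\rangle|^2\le M^2$. For some $j\le N/2$, the Fourier transform of $R_j$ is therefore bounded by $CN^{-1/2}$.

The kernel $\tilde K=\operatorname{Re}(K-R_j)$ has order at most $N$ and norm at most $2M$, and convolution with $\tilde K-K$ has norm at most $CN^{-1/2}$. Take the model with kernel $\tilde K$ and $m=m_0=0$. The difference of two uncontrolled states with the same data solves the model equation with source $(\tilde K-K)*w$. Thus \eqref{e:close1} and \eqref{e:close2} hold with $\eps=N^{-1/2}$ and without the term in $\Delta$. Step~3 above gives a loss of at most $C/N$.

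For the example, let $\tau=2\pi$ and
\[
K_N(t)=(4\pi N)^{-1/2}\sum_{j=1}^{2N}\cos2jt,\qquad\eta_j(s)=(2\pi)^{-1/2}e^{2ijs},\qquad\psi(r)=1-\cos r .
\]
Then $\|K_N\|_{L^2(0,4\pi)}=1$. Let $\cG$ have order at most $N$ and loss $\ell\le c_0$. Let $\eta\in V_\tau$ and $f=K_N^\tau\eta$.

The optimal control problem splits into spatial Fourier modes. In the mode $e^{inx}$, multiplication by $e^{-int}$ turns it into the scalar problem with $A=0$, $B=Q=1$ and kernel $e^{-int}K_N(t)$. Lemma~\ref{l:below} applies to these scalar problems uniformly in $n$. Together with \eqref{e:blind}, it gives
\[
\|\cJ(e^{-inr}f)\|_{L^2(\tau,T)}\le C\sqrt\ell\,\|\eta\| .
\]
The smooth function $\psi/(T-r)$ vanishes at $\tau$ and $T$, and $f$ contains only even frequencies. Hence, for $1\le j\le2N$,
\[
cN^{-1/2}|\langle\eta,\eta_j\rangle|=\Big|\int_\tau^T\psi e^{-2ijr}f\,dr\Big|
=\Big|\int_\tau^T\Big(\frac\psi{T-r}\Big)'\cJ(e^{-2ijr}f)\,dr\Big|\le C\sqrt\ell\,\|\eta\| .
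\]
So the projection of each $\eta_j$ onto $V_\tau$ has squared norm at most $CN\ell$. These $2N$ squared norms add up to at least $N$, because $V_\tau$ has codimension at most $N$. Therefore $\ell\ge c/N$. \qed

\subsection{Sobolev kernels. Proof of (b)}
If $\|K\|_{H^p}\le1$, the map $\eta\mapsto(g^\tau\eta)^{(p+1)}$ is Hilbert--Schmidt, uniformly in $\tau$. Its singular numbers are thus $O(j^{-1/2})$. Up to an operator of rank $p+1$, $g^\tau$ is this map followed by $(p+1)$-fold integration, whose singular numbers are $O(j^{-p-1})$. Hence $d_N\le C_pN^{-p-3/2}$. Extending $K$ boundedly to $H^p(0,2T)$ and applying Theorem~\ref{t:red} gives the upper bound, with reduced models.

To bound $d_N$ from below we may rescale time and assume $T=4\pi$. Let $\tau=2\pi$, and let $\eta$ lie in the span of $\eta_1,\dots,\eta_{2N}$. Then $f=K_N^\tau\eta$ has norm $cN^{-1/2}\|\eta\|$, and
\[
\|f\|^2=\int_\tau^T\psi|f|^2dr=\int_\tau^T\Big(\frac{\psi\bar f}{T-r}\Big)'\cJ f\,dr\le CN\|f\|\,\|g^\tau\eta\| .
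\]
So $d_N(K_N,T)\ge cN^{-3/2}$, while $\|K_N\|_{H^p}\le C_pN^p$. Normalize $K_N$ and apply S1. \qed

\subsection{Abel kernels. Proof of (c)}
Let $\cH_l$ be the operator on $L^2(0,l)$ with kernel $p(p+q)^{-\alpha}$. By Laptev's theorem \cite{L}, the number of singular numbers of $\cH_1$ exceeding $\eps$ is asymptotic to $\log^2(1/\eps)/(2\pi^2(2-\alpha))$ as $\eps\to0$. By scaling, for every $l>0$,
\begin{equation}\label{e:laptev}
\log s_N(\cH_l)\sim-\pi\sqrt{2(2-\alpha)N}.
\end{equation}
In the variables $p=r-\tau$ and $q=\tau-s$, the map $\eta\mapsto(r-\tau)K^\tau\eta$ is a compression of $\cH_T$. The dual Hardy inequality gives $\|\cJ f\|\le2T\|(r-\tau)f\|$ on $(\tau,T)$. Hence $d_N\le2Ts_{N+1}(\cH_T)$.

Conversely, let $\tau=T/2$ and $l=T/4$, and let $\eta$ be supported in $0<q<l$. Put $\phi(p)=(g^\tau\eta)(\tau+p)$ and $\vartheta=p\,d/dp$. On $(0,l)$ we have $\vartheta\phi=-(T/2-p)\cH_l\eta$. Also $\|\vartheta^j\phi\|\le C_j\|\eta\|$ for all $j\ge0$, because the corresponding kernels are bounded.

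The isometry $\phi\mapsto v(x)=e^{-x/2}\phi(e^{-x})$ carries $\vartheta$ to $-d/dx-1/2$ on a half-line. The inequality $\|v\|_{H^1}\le C_j\|v\|^{1-1/j}\|v\|_{H^j}^{1/j}$ then gives
\[
\|\cH_l\eta\|\le C_j\|g^\tau\eta\|^{1-1/j}\|\eta\|^{1/j}.
\]
Thus $s_{N+1}(\cH_l)\le C_jd_N^{1-1/j}$ for every $j\geq2$. It follows that $\log d_N$ has the asymptotics \eqref{e:laptev}, and S3 concludes the proof. \qed

\appendix
\section{Auxiliary results on matrices and Hankel operators}\label{s:app}

\subsection{Completion of triangular matrices}
The matrix statement behind the next lemma is known; see \cite{GRSW} and, in the language of time-varying systems, \cite{DV}.

\begin{lemma}\label{l:compl}
Let $g$ be continuous on $0\le s\le t\le T$, with $\sup_\tau s_{N+1}(g^\tau)<\gamma$. There are step functions $\alpha_j,\beta_j$ such that $g_1=g-\sum_{j=1}^N\alpha_j(t)\beta_j(s)$ satisfies $\sup_\tau\|g_1^\tau\|\le\gamma$.
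\end{lemma}

\begin{proof}
(i) Suppose that the matrices $\binom PR$ and $(R\ \ W)$ both have $s_{N+1}<\gamma$. We claim that the same holds for $\left(\begin{smallmatrix}P&X\\R&W\end{smallmatrix}\right)$, for a suitable $X$.

Choose $\gamma'<\gamma$ above both values of $s_{N+1}$ and different from the singular numbers of $R$. For any matrix $Y$, the number of singular numbers above $\gamma'$ equals the negative index $n_-$ of
\[
\mathsf H(Y)=\begin{pmatrix}\gamma'I&Y\\Y^*&\gamma'I\end{pmatrix}.
\]
For the completed matrix, the Schur complement of the invertible block $\mathsf H(R)$ has the form
\[
\begin{pmatrix}\Sigma_1&X-X_0\\(X-X_0)^*&\Sigma_2\end{pmatrix},\qquad n_-(\mathsf H(R))+n_-(\Sigma_i)\le N,
\]
with $\Sigma_i$ and $X_0$ independent of $X$. Diagonalize $\Sigma_1$ and $\Sigma_2$, and pair their negative eigenvectors for as long as possible. Let $X-X_0$ couple each pair by a large entry and vanish otherwise. Each pair then contributes one negative eigenvalue, so the complement has negative index $\max_in_-(\Sigma_i)$. This proves the claim.

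(ii) Suppose that all the corners $(Y_{ij})_{i\ge k,\,j\le k}$ of a square matrix $Y$ have $s_{N+1}<\gamma$. Applying (i) one column at a time, we change the entries above the diagonal so that $s_{N+1}(Y)<\gamma$. A best approximation of rank at most $N$ is then within $\gamma$ of $Y$ on every corner.

(iii) Extend $g$ continuously to the square, and approximate it uniformly by a step kernel on the grid $t_k=kT/n$. Each rectangle $(\tau,T)\times(0,\tau)$ lies in some $(t_{k-1},T)\times(0,t_k)$. The latter differs from $(t_k,T)\times(0,t_k)$ by a strip of area $O(1/n)$. For large $n$ we may apply (ii), with a slightly smaller $\gamma$, to the matrix of the step kernel. This gives the result.
\end{proof}

\subsection{Hankel operators on a bounded interval}
We begin with Kronecker's theorem.

\begin{lemma}\label{l:kron}
Let $k\in L^1_{\rm loc}(0,2\tau)$. If $\Gamma_kC_c^\infty(0,\tau)$ has dimension at most $N$, as a space of functions on $(0,\tau)$, then $k$ is an exponential polynomial of order at most $N$.
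\end{lemma}

\begin{proof}
Since $(\Gamma_k\phi)'=-\Gamma_k\phi'$, this space is invariant under $D=d/dt$. It is annihilated by $P(D)$ for some nonzero polynomial $P$ of degree at most $N$. The distribution $P(D)k$ thus vanishes on every interval $(p,p+\tau)$ with $0<p<\tau$, and hence on $(0,2\tau)$.
\end{proof}

The last lemma replaces the half-line theorem of \cite{AAK}. Its proof borrows the division of frequencies into heavy and light groups from \cite{KLMMS}, and the use of rational multipliers from \cite{BT}.

\begin{lemma}\label{l:hankel}
There is an absolute constant $C$ with the following property. For $k\in L^2(0,2\tau)$ and $N\ge1$ there is an exponential polynomial $k_0$ of order at most $CN$ such that $\|\Gamma_{k-k_0}\|\le Cs_{N+1}(\Gamma_k)$ on $L^2(0,\tau)$.
\end{lemma}

\begin{proof}
Let $Y$ be an $n\times n$ Hermitian Toeplitz matrix with at most $N$ eigenvalues outside $[-1,1]$, and with $Y+2I$ invertible. In (i)--(iii) we find a Toeplitz matrix of rank at most $CN$ within distance $C$ of $Y$.

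(i) Identify $\mathbb C^n$ with the polynomials of degree less than $n$, normed in $L^2$ of the unit circle with normalized measure. Put $[p,q]=\langle(Y+2I)p,q\rangle$. Multiplication by $z$ preserves this form on polynomials of degree less than $n-1$. By Witt's theorem it extends to an isometry $\mathcal U$ of the whole nondegenerate space, and $p=p(\mathcal U)1$.

Since $1$ is cyclic, each root space $E_\zeta$ of $\mathcal U$ is a single Jordan block. The space is the $[\cdot,\cdot]$-orthogonal sum of the $E_\zeta$ with $|\zeta|=1$ and the $E_\zeta+E_{1/\bar\zeta}$ with $|\zeta|<1$. A summand of the second kind contains an isotropic subspace of at least half its dimension. In a summand of the first kind, of dimension $d$, the range of $(\mathcal U-\zeta)^{\lceil d/2\rceil}$ is isotropic. So every summand other than a positive line has negative index at least one third of its dimension. These summands have total dimension at most $3N$. Decomposing the vector $1$ accordingly, we get
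\[
Y+2I=T_\mu+R_0,\qquad\langle T_\mu p,q\rangle=\int p\bar q\,d\mu .
\]
Here $R_0$ is Toeplitz of rank at most $3N$, and $\mu\ge0$ consists of at most $n$ atoms on the circle. On a subspace $V$ of codimension at most $4N$,
\begin{equation}\label{e:V}
\|p\|^2\le\int|p|^2d\mu\le3\|p\|^2 .
\end{equation}

(ii) Divide the circle into $16n$ equal arcs $I$. We have $\max_I|p|^2\le|I|^{-1}\int_I|p|^2+2\int_I|pp'|$ and $\|p'\|\le n\|p\|$. Hence $\|T_\sigma\|\le700$ for every positive measure $\sigma$ with mass at most $24/n$ on each arc.

Call $I$ heavy if $\mu(I)>24/n$, and let $h$ be the number of heavy arcs. Take $0\le\sigma\le\mu$ with mass $24/n$ on each heavy arc and none elsewhere. Then $\operatorname{tr}T_\sigma=24h$. Since $|\sum_{j<n}(z\bar\zeta)^j|\ge n/2$ for $z,\zeta$ in the same arc, $\operatorname{tr}T_\sigma^2\ge144h$. By \eqref{e:V}, at most $4N$ eigenvalues of $T_\sigma$ exceed $3$. Therefore $144h\le4N\cdot700^2+72h$, that is, $h\le CN$.

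(iii) Let $\mu_1$ be the restriction of $\mu$ to the heavy arcs, and let $n_1$ be its number of atoms. The elements of $V$ that vanish at the remaining atoms form a space of dimension at least $n_1-4N$. On this space $\int|p|^2d\mu_1\ge\|p\|^2$.

Let $\zeta_j$ be the centres of the heavy arcs, and put
\[
\varrho=1+\frac1n,\qquad b(z)=\prod_{j=1}^h\frac{\varrho(z-\zeta_j)}{\varrho^2-\bar\zeta_jz}.
\]
Then $|b|=1$ on $|z|=\varrho$, and $|b|\le\pi/16$ on the heavy arcs. If $q\in V$ vanishes at the poles of $b$, then $p=bq$ is a polynomial of degree less than $n$. Comparing norms on $|z|=\varrho$ gives $\|q\|\le e\|p\|$. So, for $p\neq0$,
\[
\int|p|^2d\mu_1\le3e^2(\pi/16)^2\|p\|^2<\|p\|^2 .
\]
These $p$ form a space of dimension at least $n-4N-h$, which meets the previous space only in $0$. Hence $n_1\le h+8N$. The Toeplitz matrix $R_0+T_{\mu_1}$ has rank at most $CN$, and its distance from $Y$ is $\|T_{\mu-\mu_1}-2I\|\le702$.

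(iv) The Hermitian real and imaginary parts of a square Toeplitz matrix have at most $2N$ singular numbers above its $s_{N+1}$. If $s_{N+1}>0$, divide them by a generic number in $(s_{N+1},2s_{N+1})$ and apply (i)--(iii). We obtain a Toeplitz approximant of rank at most $CN$ with error at most $Cs_{N+1}$; this is trivial if $s_{N+1}=0$. Reversing the columns gives the same result for Hankel matrices.

Apply this to the compressions of $\Gamma_k$ to step functions on the dyadic partitions of $(0,\tau)$. A subsequence of the approximants converges weakly to an operator $R$ of rank at most $CN$, with $\|\Gamma_k-R\|\le Cs_{N+1}(\Gamma_k)$. For test functions $\phi,\psi$ and small dyadic multiples $a$ of $\tau$, the identity
\[
\langle R\phi(\cdot-a),\psi\rangle=\langle R\phi,\psi(\cdot-a)\rangle
\]
passes to the limit. The kernel of $R$ is therefore annihilated by $\partial_p-\partial_q$, so it equals $k_0(p+q)$ for a locally integrable $k_0$. Lemma~\ref{l:kron} completes the proof.
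\end{proof}

\end{document}
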